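\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hfin}{\mathcal{H}_{\mathrm{fin}}}
\newcommand{\hK}{\mathcal{H}_K}
\newcommand{\hKx}{\mathcal{H}_K^{(\mathbf{x})}}
\newcommand{\hs}{\mathbf{h}^*}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Short Proofs for Online Multitask Learning with Long-Term Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two regret bounds of Herbster, Pasteris and Tse for
switching multitask prediction with long-term memory. Their algorithms and
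tunings are left unchanged. For a finite hypothesis class, the bound follows by
keeping one summand of each weight update and multiplying the resulting
inequalities. For a reproducing kernel Hilbert space, we express the
comparator's predictions through a sum of squares and then compare the largest
eigenvalue of a matrix with the trace of its exponential. This replaces the
reduction to online matrix completion, together with the regret theorem on which
it relies, and it halves the bound. Beyond elementary facts, we use only the
Golden--Thompson inequality.
\end{abstract}

\section{Introduction}

We study a learner that must label several interleaved streams of data, called
\emph{tasks}. It is compared with a sequence of hypotheses that may
\emph{switch} from time to time within each task, but that uses only a few
distinct hypotheses, called \emph{modes}. For example, a mail filter may serve
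many users whose preferences change, while only a handful of preference profiles
ever occur. A learner with long-term memory pays the cost of learning each
profile once, however often and for however many users it recurs.

Herbster, Pasteris and Tse~\cite{HPT20} formulated this model and proved two
upper bounds, one for finite hypothesis classes and one for reproducing kernel
Hilbert space (RKHS) classes. Each was obtained by a reduction. The first
algorithm was shown to simulate a Hedge algorithm over exponentially many
specialists. The second was shown to be an instance of a matrix completion
algorithm analyzed in a separate paper~\cite{HPT19}. We prove both theorems
directly from the update rules, without invoking any earlier regret bound. The
finite bound is recovered exactly, and the leading constant of the RKHS bound
drops from $4$ to $2$.

Section~\ref{sec:model} fixes the model, reviews earlier work and sets up
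notation. Sections~\ref{sec:fin} and~\ref{sec:ker} state the algorithms and
theorems for the two kinds of class and explain what each proof saves.
Section~\ref{sec:dis} closes with some remarks. Complete proofs are in
Appendices~\ref{app:fin} and~\ref{app:ker}.

\section{Prediction with Switching, Memory, and Multiple Tasks}\label{sec:model}

A hypothesis is a function on an instance space $\cX$. We work with two classes.
The first is a set $\hfin\subseteq\{-1,1\}^{\cX}$ of finite size $n$. The second
comes from a strictly positive definite kernel $K$ with RKHS $\hK$ and norm
$\|\cdot\|_K$. For an instance sequence $\mathbf{x}=(x^1,\dots,x^T)$, it is
\[
\hKx:=\{h\in\hK : h(x^\tau)\in\{-1,1\}\text{ for }\tau=1,\dots,T\}.
\]

\subsection{Switching Multitask Model}

There are $s$ tasks, of lengths $T^1,\dots,T^s\ge1$ summing to $T$. On trial
$\tau$ the learner is shown a task $\ell^\tau$ and an instance $x^\tau$. It
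outputs a random prediction $\hat y^\tau\in\{-1,1\}$ and is then shown a label
$y^\tau\in\{-1,1\}$, chosen without knowledge of $\hat y^\tau$. When $\tau$ is
the $t$th trial of task $i$ we write $\tau\equiv(i,t)$.

A comparator is a sequence of hypotheses $\hs=(h^1,\dots,h^T)$, and we put
$h^i_t:=h^\tau$ for $\tau\equiv(i,t)$. Its number of switches, its set of modes,
and the expected regret against it are
\begin{gather*}
k(\hs):=\sum_{i=1}^s\sum_{t=1}^{T^i-1}[h^i_t\ne h^i_{t+1}],\qquad
m(\hs):=\{h^1,\dots,h^T\},\\
R_T(\hs):=\sum_{\tau=1}^T
\Big(\Pr(\hat y^\tau\ne y^\tau)-[h^\tau(x^\tau)\ne y^\tau]\Big).
\end{gather*}
Each probability refers to the learner's random draw on that trial. The states
of both algorithms depend on the data alone, so we may fix an arbitrary data
sequence throughout.

\subsection{Related Work}

Both algorithms and both theorems are due to~\cite{HPT20}. The only earlier
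proofs of the theorems that we know are the ones given there, the second of
which must be read together with~\cite{HPT19}.

Bousquet and Warmuth~\cite{BW02} gave the first efficient algorithm with
long-term memory for a finite class. The two-state Markov chain behind
Algorithm~\ref{alg:fin} is due to Koolen, Adamskiy and Warmuth~\cite{KAW12}, who
treated one task with switching and many tasks without it; see
also~\cite{MM17}. For one task, Zheng et al.~\cite{ZLDW19} reduce long-term
memory to ordinary static and switching regret, with a slightly weaker bound.
Robinson and Herbster~\cite{RH21} improve the single-task bound of~\cite{KAW12}
and identify its algorithm as a scheme for mixing past posteriors. Our method of
bounding a weight from below along a single path is the classical one
of~\cite{LW94,HW98}. What we add is the observation that it applies separately
to each pair of a task and a hypothesis.

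Algorithm~\ref{alg:ker} is a matrix exponentiated gradient
method~\cite{TRW05}. Its analysis in~\cite{HPT19} is a matrix version of the
Winnow analysis of Sabato et al.~\cite{SSSHZ15}. We use instead the comparison
of trace and extreme eigenvalue familiar from matrix multiplicative
weights~\cite{AK07,AHK12}. Embedding a comparator in a positive semidefinite
matrix is an established technique~\cite{HKS12,HPT19}, and the vectors
$u_1,\dots,u_r$ of Lemma~\ref{lem:sos} are that embedding written out for the
factorization chosen in~\cite{HPT20}. The use of matrix updates for long-term
memory comes from~\cite{HPP15}. Placing a path on the leaves of a binary tree,
and counting cut edges level by level, comes from~\cite{HLP08}.

Two later papers treat neighboring questions. Liu et al.~\cite{LMHT20} remove a
logarithmic factor from the mistake bound of~\cite{HPT19} by means of a
different algorithm. Assos, Brahmbhatt and Hazan~\cite{ABH26} prove conditional
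hardness of long-term memory for exp-concave losses.

\subsection{Preliminaries}

We write $[p]$ for $\{1,\dots,p\}$ when $p$ is an integer, and for the truth
value of $p$ when it is a statement. Logarithms without a subscript are natural.
The binary entropy is $H(p):=-p\log p-(1-p)\log(1-p)$, and we take $0\log0=0$
and $0^0=1$. The all-ones vector is $\one$, a coordinate vector is $e^x$, and
$[a;b]$ is the concatenation of $a$ and $b$. The pseudo-inverse of a matrix $L$
is $L^+$. The Golden--Thompson inequality~\cite{G65,T65} states that
\begin{equation}\label{eq:gt}
\tr e^{A+B}\le\tr(e^Ae^B)
\end{equation}
for real symmetric matrices $A$ and $B$ of the same size.

\section{Finite Hypothesis Classes}\label{sec:fin}

Let $J:=T-s$ be the number of places at which a switch can occur, and set
\[
C:=m\log\frac nm+sm\,H\Big(\frac1m\Big)+J\,H\Big(\frac kJ\Big)
+(m-1)J\,H\Big(\frac{k}{(m-1)J}\Big).
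\]
We take $J\ge1$ and $m\le n$. Both conditions are implicit in~\cite{HPT20},
where the tuning divides by $J$ and the proof selects $m$ distinct hypotheses.

\begin{algorithm}[H]
\caption{Prediction with $\hfin$ \cite[Algorithm 1]{HPT20}.}\label{alg:fin}
\textbf{Parameters:} $\mu:=1/m$, \ $\theta:=1-k/J$, \ $\phi:=k/((m-1)J)$, \
$\eta:=\sqrt{2C/T}$.

\textbf{Initialization:} $\pi^1_h:=1/n$ and $w^i_{1,h}:=\mu$ for $h\in\hfin$
and $i\in[s]$.

\textbf{For} $\tau=1,\dots,T$, with $\tau\equiv(i,t)$:
\begin{itemize}
\item Draw $h$ with probability $v^\tau_h\propto\pi^\tau_hw^i_{t,h}$ and predict
$\hat y^\tau:=h(x^\tau)$.
\item Receive $y^\tau$. For every $h$ set $c^\tau_h:=[h(x^\tau)\ne y^\tau]$ and
\begin{align*}
\rho^\tau_h&:=\frac{e^{-\eta c^\tau_h}}{\sum_g v^\tau_ge^{-\eta c^\tau_g}},&
\epsilon^\tau_h&:=1-w^i_{t,h}+\rho^\tau_hw^i_{t,h},\\
\pi^{\tau+1}_h&:=\pi^\tau_h\epsilon^\tau_h,&
w^i_{t+1,h}&:=\frac{\phi(1-w^i_{t,h})+\theta\rho^\tau_hw^i_{t,h}}
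{\epsilon^\tau_h}.
\end{align*}
\end{itemize}
\end{algorithm}

The product $\rho^\tau_hw^i_{t,h}$ is written $\beta\delta_h$ in~\cite{HPT20}.
The feature of the algorithm that we exploit is that $\epsilon^\tau_h$ has two
roles: it normalizes a local weight and it multiplies a global weight. The first
role bounds a product of these factors from below, and the second bounds the
same product from above.

\begin{theorem}[{\cite[Theorem 1]{HPT20}}]\label{thm:fin}
Let $m>1$. For every $\hs\in\hfin^T$ with $k(\hs)=k$ and $|m(\hs)|\le m$,
Algorithm~\ref{alg:fin} satisfies
\[
R_T(\hs)\le\sqrt{2CT}.
\]
Moreover,
\[
C\le m\log\frac nm+s(\log m+1)+k\Big(\log(m-1)+2\log\frac{T-s}{k}+2\Big),
\]
where the last term is zero when $k=0$.
\end{theorem}

The proof in~\cite{HPT20} analyzes a Hedge algorithm for specialists and then
shows, through several inductions on the joint states of $s$ Markov chains, that
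Algorithm~\ref{alg:fin} simulates it. A second equivalence, with shortened
chains, gives the stated constants. The proof in Appendix~\ref{app:fin} has no
auxiliary algorithm and therefore no equivalence to establish.

\section{RKHS Hypothesis Classes}\label{sec:ker}

The second algorithm combines $K$ with a kernel on trials. Let $T\ge2$, as its
definition requires, and put $d:=\lceil\log_2T\rceil$. Take the complete binary
tree with $2^d$ leaves and $N:=2^{d+1}-1$ vertices. Let $L$ be its Laplacian
(degree matrix minus adjacency matrix), and define
\[
\cR:=\max_vL^+_{vv},\qquad L^\circ:=L+\frac{\one\one^\top}{N^2\cR}.
\]
Identify trial $\tau\equiv(i,t)$ with leaf number $T^1+\dots+T^{i-1}+t$, counted
from the left. The \emph{multitask-path-tree kernel} is
$\tilde P(\tau,\upsilon):=((L^\circ)^{-1})_{\tau\upsilon}$.

\begin{algorithm}[H]
\caption{Prediction with $\hKx$ \cite[Algorithm 2]{HPT20}.}\label{alg:ker}
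\textbf{Parameters:} $T^1,\dots,T^s$; \ $\eta,\hat C>0$; \ $m\in[T]$; \
$X^2\ge\max_\tau K(x^\tau,x^\tau)$.

\textbf{Initialization:} $\gamma:=1/\sqrt m$, \ $D:=\hat C/m$, \
$\U:=\emptyset$.

\textbf{For} $\tau=1,\dots,T$:
\begin{itemize}
\item Let $K^\tau$ be the matrix of $K$ on
$\{x^\upsilon:\upsilon\in\U\cup\{\tau\}\}$, and $P^\tau$ that of $\tilde P$ on
$\U\cup\{\tau\}$. Set
\begin{gather*}
z_\upsilon:=\bigg[\frac{\sqrt{K^\tau}\,e^{x^\upsilon}}{\sqrt{2X^2}};
\frac{\sqrt{P^\tau}\,e^{\upsilon}}{\sqrt{4d}}\bigg]
\qquad(\upsilon\in\U\cup\{\tau\}),\\
\bar y^\tau:=\frac D{2T}\,z_\tau^\top
\exp\Big(\eta\sum_{\upsilon\in\U}y^\upsilon z_\upsilon z_\upsilon^\top\Big)
z_\tau-1.
\end{gather*}
\item Draw $Y^\tau$ uniformly from $(-\gamma,\gamma)$ and predict
$\hat y^\tau:=\sign(\bar y^\tau-Y^\tau)$.
\item Receive $y^\tau$. If $y^\tau\bar y^\tau\le\gamma$, add $\tau$ to $\U$.
\end{itemize}
\end{algorithm}

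\begin{theorem}\label{thm:ker}
Let $\hs\in(\hKx)^T$, $k\ge k(\hs)$, $m\ge|m(\hs)|$ and
\[
\hat C\ge\sum_{h\in m(\hs)}\|h\|_K^2X^2+2(s+k-1)m\lceil\log_2T\rceil^2+2m^2.
\]
Then Algorithm~\ref{alg:ker} with $\eta=\sqrt{\hat C\log(2T)/(2Tm)}$ satisfies
\[
R_T(\hs)\le2\sqrt{2\hat C\,T\log(2T)}.
\]
\end{theorem}

This is~\cite[Theorem 3]{HPT20} with the leading $4$ replaced by
$2$.\footnote{That statement uses two symbols, $X_K^2$ and $\hat X_K^2$, for an
upper bound on $K(x^\tau,x^\tau)$. Its proof identifies them, and we write $X^2$
for both.} The earlier proof bounds the max-norm and the quasi-dimension of a
comparator matrix, using a lemma on effective resistance and an analysis of
averaged labelings of the tree. It then imports from~\cite{HPT19} a regret
theorem for matrix completion and the equivalence of two algorithms for that
problem. In Appendix~\ref{app:ker}, one explicit feature map supplies the facts
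about the tree, expanding a square supplies the comparator, and the regret is
read off from the growth of a trace.

\section{Discussion}\label{sec:dis}

Both upper bounds of~\cite{HPT20} follow from estimating a single quantity in
two ways. For finite classes it is the product of the final global weights of
the modes, and for RKHS classes it is the trace of the final weight matrix. In
the second proof, tasks and switches enter only through Lemma~\ref{lem:tree}.
The same argument therefore applies to any bounded kernel on trials under which
the indicators of the modes have small norm. We have not revisited the lower
bound of~\cite[Proposition 4]{HPT20}, and Theorem~\ref{thm:ker} narrows the gap
to it only by a constant factor.

\appendix

\section{Proofs for Section~\ref{sec:fin}}\label{app:fin}

We first treat one task and one hypothesis, then multiply over all such pairs,
and finally take logarithms.

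\subsection*{Proof of Theorem~\ref{thm:fin}}

Every local weight lies in $(0,1)$. Indeed, by induction each new one is an
average of $\phi,\theta\in[0,1]$ with positive coefficients, and these two
numbers are neither both $0$ nor both $1$. Also
$\sum_hv^\tau_h\rho^\tau_h=1$, which gives
$\sum_h\pi^\tau_hw^i_{t,h}(\rho^\tau_h-1)=0$. Hence each $\pi^\tau$ is a
positive probability vector.

\paragraph{One task and one hypothesis.}
Fix $i$ and $h$, and write $\epsilon_t,\rho_t$ for
$\epsilon^\tau_h,\rho^\tau_h$ when $\tau\equiv(i,t)$. Put
\[
\omega_t(1):=w^i_{t,h},\qquad\omega_t(0):=1-w^i_{t,h},\qquad
\begin{pmatrix}\lambda_{00}&\lambda_{01}\\\lambda_{10}&\lambda_{11}\end{pmatrix}
:=\begin{pmatrix}1-\phi&\phi\\1-\theta&\theta\end{pmatrix}.
\]
In this notation the update is
\[
\epsilon_t=\omega_t(0)+\rho_t\omega_t(1),\qquad
\epsilon_t\,\omega_{t+1}(b)=\lambda_{0b}\,\omega_t(0)
+\lambda_{1b}\,\rho_t\omega_t(1)\quad(b\in\{0,1\}).
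\]
Let $a_t:=[h^i_t=h]$. Use the second identity with $b=a_{t+1}$ for $t<T^i$, and
the first identity for $t=T^i$. In each, keep only the summand containing
$\omega_t(a_t)$. When we multiply these inequalities, the factors
$\omega_t(a_t)$ with $t\ge2$ cancel, leaving
\begin{equation}\label{eq:path}
\prod_{t=1}^{T^i}\epsilon_t\ \ge\ \omega_1(a_1)
\prod_{t=1}^{T^i-1}\lambda_{a_ta_{t+1}}\prod_{t=1}^{T^i}\rho_t^{a_t}.
\end{equation}

\paragraph{All tasks and all modes.}
Choose $M$ with $m(\hs)\subseteq M\subseteq\hfin$ and $|M|=m$, and
multiply~\eqref{eq:path} over $i\in[s]$ and $h\in M$. The left side becomes
$\prod_{h\in M}(n\pi^{T+1}_h)$, which is at most $(n/m)^m$ by the
arithmetic--geometric mean inequality.

On the right side, the start of each task contributes $\mu(1-\mu)^{m-1}$. Each
of the $k$ switches contributes $(1-\theta)\phi(1-\phi)^{m-2}$, and each of the
other $J-k$ transitions contributes $\theta(1-\phi)^{m-1}$. Thus
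\[
\Big(\frac nm\Big)^m\ge
\Big(\mu(1-\mu)^{m-1}\Big)^s\cdot
\Big(\theta^{J-k}(1-\theta)^k\Big)\cdot
\Big(\phi^k(1-\phi)^{(m-1)J-k}\Big)\cdot
\prod_{\tau=1}^T\rho^\tau_{h^\tau}.
\]
By the choice of $\mu,\theta,\phi$, the negative logarithms of the first three
factors are the three entropy terms of $C$. Therefore
\begin{equation}\label{eq:rho}
\sum_{\tau=1}^T\log\rho^\tau_{h^\tau}\le C.
\end{equation}

\paragraph{The regret.}
The inequalities $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log x\le x-1$ give
\[
\log\rho^\tau_{h^\tau}
=-\eta c^\tau_{h^\tau}-\log\sum_hv^\tau_he^{-\eta c^\tau_h}
\ge\eta\Big(\sum_hv^\tau_hc^\tau_h-c^\tau_{h^\tau}\Big)-\frac{\eta^2}2.
\]
The expression in parentheses is the regret on trial $\tau$. Summing and
using~\eqref{eq:rho}, we obtain $R_T(\hs)\le C/\eta+\eta T/2=\sqrt{2CT}$. The
bound on $C$ follows by applying $H(p)\le p\log(1/p)+p$ to each entropy term.
\qed

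\section{Proofs for Section~\ref{sec:ker}}\label{app:ker}

Assume the hypotheses of Theorem~\ref{thm:ker}. Write
$m(\hs)=\{h_1,\dots,h_r\}$, where $1\le r\le m$, and put $\kappa:=s+k-1$.
Lemma~\ref{lem:tree} represents the indicator of each mode as a linear function
of features of the trial. Lemma~\ref{lem:sos} uses this to express the
comparator through a sum of squares. The theorem then follows from a bound on a
trace.

\subsection*{Features for the Path-Tree Kernel}

\begin{lemma}\label{lem:tree}
There are vectors $\psi_1,\dots,\psi_T,g_0,\dots,g_r\in\R^N$ such that, for all
$\tau,\upsilon\in[T]$ and $j\in[r]$,
\begin{align*}
\ip{\psi_\tau}{\psi_\upsilon}&=\tilde P(\tau,\upsilon),&
\|\psi_\tau\|^2&\le2d,\\
\ip{g_0}{\psi_\tau}&=1,&\|g_0\|^2&\le2/d,\\
\ip{g_j}{\psi_\tau}&=[h^\tau=h_j],&
\|g_1\|^2+\dots+\|g_r\|^2&\le2\kappa d+2/d.
\end{align*}
\end{lemma}

\begin{proof}
For a function $f$ on the vertices, let $\bar f$ be its mean, and let $Bf$
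assign the difference $f(\text{child})-f(\text{parent})$ to each edge. Thus
$L=B^\top B$. Let $a_v$ be the indicator vector of the edges on the path from
the root to $v$, and let $q:=\frac1N\sum_va_v$. Summing differences along paths
gives
\begin{equation}\label{eq:tel}
\ip{a_v-q}{Bf}=f(v)-\bar f.
\end{equation}
So the matrix $A$ with rows $(a_v-q)^\top$ satisfies $AB=I-\one\one^\top/N$. By
its definition it also satisfies $BA=I$ and $A^\top\one=0$. Hence
$AA^\top L=A(BA)^\top B=I-\one\one^\top/N$ and $AA^\top\one=0$. It follows that
$L^+=AA^\top$ and $(L^\circ)^{-1}=AA^\top+\cR\one\one^\top$. The latter is the
Gram matrix of the vectors
\[
\psi_v:=\big[a_v-q;\sqrt{\cR}\,\big].
\]

Next we estimate $\cR=\max_v\|a_v-q\|^2$. On the $2^l$ edges of level $l\in[d]$,
the vector $q$ takes a common value $q_l$. We have $2^lq_l\le1$, since a path
from the root uses at most one of these edges. The level contributes
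$1-2q_l+2^lq_l^2$ to $\|a_v-q\|^2$ if the path to $v$ uses it, and $2^lq_l^2$
otherwise. Both numbers are at most $1$, and the first is at least
$1-2q_l+2q_l^2\ge1/2$. The path to a leaf uses every level, so
\[
d/2\le\cR\le d.
\]
In particular $\|\psi_v\|^2\le2\cR\le2d$.

Now color leaf $\tau$ with the mode $h^\tau$, and extend the last color over the
unused leaves. From left to right the color changes at most $\kappa$ times. Give
each internal vertex the color of its left child. Its edge to its right child
can join different colors only if the color changes among the leaves below it.
This holds for at most $\kappa$ vertices at each depth, so at most $\kappa d$
edges join different colors.

Let $f_j$ be the indicator of the vertices colored $h_j$, let $f_0:=\one$, and
set
\[
g_j:=\big[Bf_j;\bar f_j/\sqrt{\cR}\,\big]\qquad(0\le j\le r).
\]
Then $\ip{g_j}{\psi_v}=f_j(v)$ by~\eqref{eq:tel}, and
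$\|g_0\|^2=1/\cR\le2/d$. An edge contributes $2$ to
$\sum_{j\ge1}\|Bf_j\|^2$ if it joins different colors, and $0$ otherwise. Since
$\sum_{j\ge1}\bar f_j^{\,2}\le\sum_{j\ge1}\bar f_j=1$, we conclude that
$\sum_{j\ge1}\|g_j\|^2\le2\kappa d+2/d$.
\end{proof}

\subsection*{The Comparator as a Sum of Squares}

\begin{lemma}\label{lem:sos}
There are vectors $z_1,\dots,z_T,u_0,\dots,u_r\in\R^{2T}$ such that, for all
$\tau,\upsilon\in[T]$,
\begin{align}
\ip{z_\tau}{z_\upsilon}&=\frac{K(x^\tau,x^\upsilon)}{2X^2}
+\frac{\tilde P(\tau,\upsilon)}{4d},&\|z_\tau\|&\le1,\label{eq:gram}\\
\sum_{j=0}^r\ip{u_j}{z_\tau}^2&=1+\gamma h^\tau(x^\tau),&
\sum_{j=0}^r\|u_j\|^2&\le2D.\label{eq:sos}
\end{align}
\end{lemma}

\begin{proof}
It suffices to construct the vectors in $\hK\oplus\R^N$. We may then project the
$u_j$ onto the span of the $z_\tau$ and embed that span isometrically in
$\R^{2T}$. For $\tau\in[T]$ and $j\in[r]$, define
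\[
z_\tau:=\bigg[\frac{K(x^\tau,\cdot)}{\sqrt{2X^2}};
\frac{\psi_\tau}{\sqrt{4d}}\bigg],\qquad
u_j:=\Big[\gamma Xh_j;\sqrt{2d}\,g_j\Big],\qquad
u_0:=\Big[0;\sqrt{2d(1-r/m)}\,g_0\Big].
\]
Lemma~\ref{lem:tree} and the reproducing property give~\eqref{eq:gram}. Since
$h_j(x^\tau)^2=1$ and $\gamma^2=1/m$, they also give
\[
2\sum_{j=0}^r\ip{u_j}{z_\tau}^2
=1-\frac rm+\sum_{j=1}^r\big(\gamma h_j(x^\tau)+[h^\tau=h_j]\big)^2
=2+2\gamma h^\tau(x^\tau).
\]
Finally, using $2-r/m\le2-1/m\le m$,
\[
\sum_{j=0}^r\|u_j\|^2
\le\frac{X^2}m\sum_{j=1}^r\|h_j\|_K^2+4\kappa d^2+4\Big(2-\frac rm\Big)
\le\frac{2\hat C}m=2D.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:ker}}

The tuning says that $D\log(2T)=2\eta^2T$, and the claimed bound equals
$4\eta T/\gamma$. Since $R_T(\hs)\le T$ and $\gamma\le1$, we may assume that
$\eta\le1$.

Expanding the exponential as a power series shows that $\bar y^\tau$ depends on
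the vectors in Algorithm~\ref{alg:ker} only through their inner products. These
are the inner products in~\eqref{eq:gram}, so we may compute every $\bar y^\tau$
with the fixed vectors of Lemma~\ref{lem:sos}. Let $\U$ denote the final set of
updates, and put
\[
S_\tau:=\eta\sum_{\upsilon\in\U,\ \upsilon<\tau}
y^\upsilon z_\upsilon z_\upsilon^\top,\qquad
W_\tau:=\frac D{2T}\,e^{S_\tau}.
\]
Then $\tr W_1=D$ and $z_\tau^\top W_\tau z_\tau=1+\bar y^\tau$.

Let $p^\tau:=\E\hat y^\tau$, which is $\bar y^\tau/\gamma$ clipped to $[-1,1]$.
The regret on trial $\tau$ is $\frac12y^\tau(h^\tau(x^\tau)-p^\tau)$. For
$\tau\notin\U$ this is at most zero, because $y^\tau p^\tau=1$. Therefore
\begin{equation}\label{eq:split}
2\gamma\eta R_T(\hs)\le
\eta\sum_{\tau\in\U}y^\tau\big(1+\gamma h^\tau(x^\tau)\big)
-\eta\sum_{\tau\in\U}y^\tau(1+\gamma p^\tau).
\end{equation}
We bound both sums in terms of the largest eigenvalue $\lambda$ of $S_{T+1}$.
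This matrix has size $2T$ and rank at most $T$, so $\lambda\ge0$.

\paragraph{The comparator's sum.} By~\eqref{eq:sos},
\begin{equation}\label{eq:comp}
\eta\sum_{\tau\in\U}y^\tau\big(1+\gamma h^\tau(x^\tau)\big)
=\sum_{j=0}^ru_j^\top S_{T+1}u_j\le2D\lambda.
\end{equation}

\paragraph{The learner's sum.}
Fix $\tau\in\U$ and drop it from $y^\tau,\bar y^\tau,p^\tau,z_\tau$. The
eigenvalues of $zz^\top$ lie in $[0,1]$, so convexity of the exponential gives
$e^{\eta yzz^\top}\preceq I+(e^{\eta y}-1)zz^\top$ in the positive semidefinite
order. Together with~\eqref{eq:gt}, this yields the first inequality in
\[
\tr W_{\tau+1}-\tr W_\tau
\le(e^{\eta y}-1)(1+\bar y)
\le(e^{\eta y}-1)(1+\gamma p)
\le\eta y(1+\gamma p)+2\eta^2.
\]
For the second, $y\bar y\le\gamma$ implies
$y\gamma p=\max(y\bar y,-\gamma)\ge y\bar y$, and $e^{\eta y}-1$ has the sign of
$y$. The third uses $e^x\le1+x+x^2$ for $|x|\le1$, and $0\le1+\gamma p\le2$. The
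trace does not change on trials outside $\U$, so summing gives
\begin{equation}\label{eq:learn}
\frac D{2T}\,e^\lambda\le\tr W_{T+1}
\le D+\eta\sum_{\tau\in\U}y^\tau(1+\gamma p^\tau)+2\eta^2T.
\end{equation}

\paragraph{The regret.}
Substitute~\eqref{eq:comp} and~\eqref{eq:learn} into~\eqref{eq:split}. The
function $2\lambda-e^\lambda/(2T)$ is largest at $e^\lambda=4T$, and
$2\log2-1\le\log(2T)$. Hence
\begin{align*}
2\gamma\eta R_T(\hs)
&\le D\Big(2\lambda-\frac{e^\lambda}{2T}+1\Big)+2\eta^2T\\
&\le D\big(2\log(4T)-1\big)+2\eta^2T
\le3D\log(2T)+2\eta^2T=8\eta^2T.
\end{align*}
Thus $R_T(\hs)\le4\eta T/\gamma=2\sqrt{2\hat C\,T\log(2T)}$. \qed

\end{document}
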